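# One-sided confidence bands for persistent homology of a Sobolev density

Claude

*Autonomous unpublished manuscript*

Shin [2016] built a confidence band around the persistent homology of a union of balls filtered by a kernel density estimator (KDE). The band covers the diagram of the *smoothed* density, a target described there as intermediate. It contains an extra term measuring how much the KDE oscillates on each ball. This report asks how far the band can be carried over to the density itself.

Let $p$ be a continuous density supported in $[0,1]^d$, $d\ge2$, with known bounds on $\|p\|_\infty$ and $\|\nabla p\|_{L^q}$. A bottleneck band for $p$ cannot shrink unless $q>d$. The usual use of a band, however, is one-sided: long estimated bars are declared real. I show that in homological degree $k<d$, a shrinking band with this guarantee exists exactly when

$$q>\max(k,\;d-1-k).$$

Shin's band, with one added term, works in this whole range, because the oscillation term lets cycles move away from the places where the bias is large. For example, in $\mathbb R^3$ a bound on $\int|\nabla p|^2$ permits such a band for loops, but not for clusters or voids.

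I also bound the smallest width that such a band can have at Lipschitz densities. The bounds match up to constants when $|d-1-2k|\ge2$. They match up to logarithms in the other cases, except when $d=2k+1\ge7$, where a polynomial gap remains. Section 1 gives the background and the statement, section 2 the bands, and section 3 the lower bound.

## 1 Summary of Shin [2016] and of the results

### 1.1 Notation and Assumptions

Fix $d\ge2$, $0\le k\le d-1$ and $\alpha\in(0,1/2)$. Homology is singular, with coefficients in a field. Put

$$m:=\max(k,d-1-k),\qquad j:=d-m=\min(k+1,d-k).$$

**Assumption 1.** *The data $X_1,\dots,X_n$ are i.i.d. from $p\in\mathcal P_q$. This is the class of continuous densities on $\mathbb R^d$, supported in $[0,1]^d$, with $\|p\|_\infty\le M$ and weak gradient satisfying $\|\nabla p\|_{L^q}\le M$. Here $1\le q<\infty$ and $M$ are known, and $M$ exceeds a constant $M_0(d)$ fixed in section 3.*

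The same definition with $q=\infty$ gives the Lipschitz class $\mathcal P_\infty\subset\mathcal P_q$.

**Assumption 2.** *The kernel $K$ is a Lipschitz probability density supported in the unit ball.*

Positive constants $c,C$ may change from line to line and depend only on $d,q,M,\alpha,K$. Let $\widehat p_h$ be the KDE with bandwidth $h$, and let $p_h:=\mathbb E\widehat p_h$. For a radius $r\ge h$, define

$$\widetilde p(x):=\max\{\widehat p_h(X_i):|x-X_i|\le r\},\qquad \widehat c_r:=\max_i\sup_{|x-X_i|\le r}|\widehat p_h(x)-\widehat p_h(X_i)|,$$

where $\max\emptyset=0$. Write $\mathrm{PH}_k(f)$ for the degree-$k$ persistent homology of the upper level sets of $f$. The positive upper level sets of $\widetilde p$ are unions of balls. Shin's estimator is $\mathrm{PH}_k(\widetilde p)$, which can be computed from the Čech complex. The Rips variant is not used here.

A *$t$-cell* is a half-open cube of the grid $(t/\sqrt d)\mathbb Z^d$, so it has diameter $t$. Let $\check p_t$ be the histogram on the $t$-cells, and let $\bar p_t:=\mathbb E\check p_t$. If $t\le1$ and $nt^d\ge\log n$, Bernstein's inequality and a union bound over a fine net give

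$$\|\widehat p_t-p_t\|_\infty+\|\check p_t-\bar p_t\|_\infty\le C\sqrt{\frac{\log n}{nt^d}}\tag{1}$$

with probability at least $1-1/n$. For $p\in\mathcal P_\infty$, the stability theorem [Chazal et al., 2009] and the definition of $\widetilde p$ give

$$d_B\big(\mathrm{PH}_k(\widetilde p),\mathrm{PH}_k(p)\big)\le\|\widetilde p-p\|_\infty\le\|\widehat p_h-p_h\|_\infty+2Mr.\tag{2}$$

**Definition 1.** *For a persistence module $V$ and levels $a>b$, let $\beta_V(a,b)$ be the rank of the map from level $a$ to level $b$. Write $\beta_f$ when $V=\mathrm{PH}_k(f)$. We write $V\preceq_wW$ if*

$$\beta_V(a+w,b-w)\le\beta_W(a,b)\quad\text{for all }a>b.$$

Thus each bar of $V$, shortened by $w$ at both ends, lies in a bar of $W$, and multiplicities over any common interval are respected. This is one half of the erosion distance of Patel [2018]. If $d_B(V,W)<w$, then $V\preceq_wW$ and $W\preceq_wV$.

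**Definition 2.** *A band is a barcode $\widehat V$ and a number $\widehat w\ge0$, both computed from the data. It is* valid *if*

$$\mathbb P_p\big(\widehat V\preceq_{\widehat w}\mathrm{PH}_k(p)\big)\ge1-\alpha\quad\text{for all }p\in\mathcal P_q.$$

*It has* width $w$ *if*

$$\mathbb P_p\big(d_B(\widehat V,\mathrm{PH}_k(p))\le\widehat w\le w\big)\ge1-\alpha\quad\text{for all }p\in\mathcal P_\infty.$$

*Let $w_n^*$ be the infimum of the widths of valid bands.*

The first condition forbids false discoveries over the Sobolev class. The second requires the band to find the true bars when the density is Lipschitz. Asking for validity on a large class and small width on a subclass follows Low [1997].

### 1.2 Key results

Theorem 3 and Remark 6 of Shin [2016] state that, for $h\le r$,

$$d_B\big(\mathrm{PH}_k(\widetilde p),\mathrm{PH}_k(p_h)\big)\le\|\widehat p_h-p_h\|_\infty+\widehat c_r .$$

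The density bands of Fasy et al. [2014] and Chazal et al. [2018] also target $p_h$. The standard way to reach $p$ is to add a bound on $\|p_h-p\|_\infty$, as in the minimax theory of Bubenik et al. [2010] for Hölder regression functions. On $\mathcal P_q$ this needs $q>d$. It then gives width $(\log n/n)^{s/(2s+d)}$, where $s=1-d/q$ is the Morrey exponent.

Some results avoid sup-norm bias bounds. Bobrowski et al. [2017] prove approximation for a fixed tame density, and Henneuse [2024a,b] obtains rates for piecewise regular signals under reach conditions. I know of no earlier confidence statement for $\mathrm{PH}_k(p)$ that is uniform over a Sobolev ball with $q\le d$.

For $q>m$ and $0\le\theta\le1$, define

$$\sigma:=\frac{q-m}{q+j}=1-\frac d{q+j},\qquad \gamma(\theta):=\frac{\sigma}{2\sigma+d-\theta(1-\sigma)/2}.$$

So $\sigma$ is the Morrey exponent with $q$ raised to $q+j$, and $\gamma$ increases strictly with $\theta$.

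**Theorem 1.** *Under Assumption 1, if $q\le m$ then $w_n^*\ge c$ for every $n$. If $q>m$, the following hold for all large $n$.*

1. *If $|d-1-2k|\ge2$, then $cn^{-\gamma(0)}\le w_n^*\le Cn^{-\gamma(0)}$.*
2. *If $|d-1-2k|=1$, then $n^{-\gamma(0)}(\log n)^{-C}\le w_n^*\le Cn^{-\gamma(0)}$.*
3. *If $d=2k+1$ and $\theta=\min(1,2/k)$, then*
$$n^{-\gamma(1)}(\log n)^{-C}\le w_n^*\le Cn^{-\gamma(\theta)}\log^2n .$$

The three cases are $j<m$, $j=m$ and $j=m+1$. In the third case the exponents agree for $d=3$ and $d=5$. For odd $d\ge7$ I do not determine the exponent, although the theorem shows that the rate is polynomially faster than $n^{-\gamma(0)}$.

Several ideas come from earlier work.

- One-sided inference for functionals such as the number of modes is due to Donoho [1988].
- Restricting Sobolev maps to generic skeleta is the method of White [1988]. Moving cycles by averaging goes back to Federer and Fleming [1960].
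- Percolation is used for detection by Arias-Castro and Grimmett [2013].
- The closest lower bound is that of Arias-Castro et al. [2008] for detecting a path in a noisy lattice. It uses the unpredictable paths of Benjamini et al. [1998] and Häggström and Mossel [1998]. Section 3 uses $j$-dimensional membranes in place of paths.

## 2 How to calculate a band for the unsmoothed density

Write $Z^{+\rho}$ for the open $\rho$-neighborhood of a set $Z$, and $|z|$ for the support of a chain $z$. The $j$-dimensional Hausdorff content $\mathcal H(Z)$ is the infimum of $\sum t_i^j$ over countable covers of $Z$ by balls of radii $t_i$.

**Definition 3.** *A set $E\subset\mathbb R^d$ is $\rho$-avoidable if every cycle $z$ of dimension at most $m$ is homologous, inside $|z|^{+\rho}$, to a cycle disjoint from $E$.*

This property passes to subsets of $E$ and to larger $\rho$.

**Lemma 2.** *There is $c_0=c_0(d)>0$ such that the following hold.*

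*(a) If $\mathcal H(E\cap Q)\le c_0\rho^j$ for every $\rho$-cell $Q$, then $E$ is $\rho$-avoidable.*

*(b) A finite union of disjoint closed $\rho$-avoidable sets is $\rho$-avoidable.*

*(c) If $F^{+\rho}$ is $r$-avoidable and $E$ is $\rho$-avoidable, then $E\cup F$ is $(r+\rho)$-avoidable.*

*Proof.* (a) Rescale so that $\rho=1$. Fix a periodic triangulation of $\mathbb R^d$ with simplices of diameter at most $1/10$. Let $z$ be an $i$-cycle with $i\le m$. Inside the finite complex generated by the simplices that meet $|z|$, it is homologous to a simplicial cycle $z_0$.

Move each vertex independently by a uniform vector in the ball of radius $1/10$, and extend affinely to a map $\Phi$. The straight-line homotopy shows that $\Phi(z_0)$ is homologous to $z$ in $|z|^{+1}$.

Let $\Delta$ be an $i$-simplex of $z_0$. The map $\Phi$ is $C$-Lipschitz on $\Delta$. For $x\in\Delta$, the point $\Phi(x)$ has density at most $C$, since some barycentric coordinate of $x$ is at least $1/(d+1)$. For $t\le1$, the simplex has a $t$-net of $Ct^{-i}$ points. Hence $\Phi(\Delta)$ meets a given ball of radius $t$ with probability at most $Ct^{d-i}\le Ct^j$.

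Only $C$ cells can meet $\Phi(\Delta)$. Cover the part of $E$ in these cells by balls with $\sum t_l^j\le Cc_0$. The event that $\Phi(\Delta)$ meets one of the balls has probability at most $Cc_0$. It is independent of the family of corresponding events for simplices sharing no vertex with $\Delta$, and at most $C$ simplices do share a vertex.

The Lovász local lemma [Erdős and Lovász, 1975] says that finitely many events of probability at most $1/(4D)$, each independent of all but $D$ of the others, can be avoided simultaneously. So for small $c_0$, some $\Phi(z_0)$ misses $E$.

(b) Let $U=|z|^{+\rho}$. The cycle $z$ can be moved off $E$ inside $U$ exactly when its image in $H_i(U,U\setminus E)$ vanishes. For disjoint closed sets $E_1,E_2$, the open sets $U\setminus E_1$ and $U\setminus E_2$ cover $U$. By the relative Mayer–Vietoris sequence,

$$H_i\big(U,U\setminus(E_1\cup E_2)\big)\to H_i(U,U\setminus E_1)\oplus H_i(U,U\setminus E_2)$$

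is injective. Induct on the number of sets.

(c) First move the cycle off $F^{+\rho}$, and then off $E$. The second move cannot reach $F$. $\square$

The next theorem is a one-sided stability theorem that assumes nothing on an avoidable set.

**Theorem 3.** *Let $f\ge0$ be a function whose positive upper level sets are finite unions of closed balls. Let $g:\mathbb R^d\to\mathbb R$, and let $E$ be $\rho$-avoidable. Suppose that*

$$|f(x)-g(y)|\le w\quad\text{whenever }y\notin E\text{ and }|x-y|<2\rho.$$

*Then $\mathrm{PH}_k(f)\preceq_w\mathrm{PH}_k(g)$.*

*Proof.* Fix $a>b$, and put

$$U=\{f\ge a+w\}^{+\rho},\qquad U'=\{f<b-w\}^{+\rho}.$$

Then $g\ge a$ on $U\setminus E$ and $g<b$ on $U'\setminus E$. Avoidability for $0$-cycles shows that every point is at distance less than $\rho$ from some $y\notin E$. A point of $U\cap U'$ would therefore give both $g(y)\ge a$ and $g(y)<b$. So $U\cap U'=\emptyset$.

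Take $k$-cycles $z_1,\dots,z_s$ in $\{f\ge a+w\}$ whose classes are independent in $P:=\{f\ge b-w\}$. Since $k\le m$, they are homologous in $U$ to cycles $z_1',\dots,z_s'$ in $U\setminus E\subset\{g\ge a\}$. It suffices to show that these are independent in $\{g\ge b\}$.

Suppose a nontrivial combination $z'$ bounds in $\{g\ge b\}$. The corresponding combination $z$ of the $z_i$ bounds in $\mathbb R^d$ but not in $P$. Hence $P\ne\mathbb R^d$, so $P$ is a finite union of closed balls, which is compact and triangulable. By Alexander duality, some reduced $(d-1-k)$-cycle $\zeta$ in $\mathbb R^d\setminus P$ has nonzero linking number with $z$.

Since $d-1-k\le m$, the cycle $\zeta$ is homologous in $U'$ to a cycle $\zeta'$ in $U'\setminus E\subset\{g<b\}$. As $U$ and $U'$ are disjoint, $z'$ and $\zeta'$ have the same nonzero linking number. But $z'$ bounds in $\{g\ge b\}$, which misses $\zeta'$. This is a contradiction. $\square$

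The set to avoid is the one where smoothing is inaccurate. Define

$$E(\delta,h):=\Big\{y:\frac1{\operatorname{vol}B_h(y)}\int_{B_h(y)}|p(x)-p(y)|\,dx>\delta\Big\}.$$

Since $K$ is bounded, and the $h$-cell containing $y$ lies in $B_h(y)$,

$$|p_h(y)-p(y)|+|\bar p_h(y)-p(y)|\le C\delta\quad\text{for }y\notin E(\delta,h).\tag{3}$$

The following estimate is of a classical type; see Ziemer [1989, Chapter 3].

**Lemma 4.** *If $q>m$, $p\in\mathcal P_q$ and $\rho\ge h$, then, summing over the $\rho$-cells,*

$$\sum_Q\mathcal H\big(E(\delta,h)\cap Q\big)\le C\delta^{-q}h^{q-m}\|\nabla p\|_{L^q}^q.$$

*Proof.* Suppose that $\int_{B_t(y)}|\nabla p|^q\le\tau t^j$ for all $t\le h$. By the Poincaré and Hölder inequalities, the mean oscillation of $p$ on $B_t(y)$ is at most $C\tau^{1/q}t^{1-m/q}$. Sum over $t=2^{-i}h$, using $q>m$ and continuity at $y$. The average of $|p-p(y)|$ on $B_h(y)$ is then at most $C\tau^{1/q}h^{1-m/q}$. This is at most $\delta$ for $\tau=c\delta^qh^{m-q}$.

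So each point of $E(\delta,h)\cap Q$ is the center of a ball of radius $t\le h$ on which $\int|\nabla p|^q>\tau t^j$. Vitali's covering lemma gives

$$\mathcal H(E(\delta,h)\cap Q)\le5^j\tau^{-1}\int_{Q^{+h}}|\nabla p|^q.$$

The sets $Q^{+h}$ have bounded overlap, and the claim follows. $\square$

**Theorem 5.** *If Assumptions 1 and 2 hold, $q>m$ and $h\le r/2$, then for every sample $\mathrm{PH}_k(\widetilde p)\preceq_w\mathrm{PH}_k(p)$, where*

$$w=\|\widehat p_h-p_h\|_\infty+\widehat c_{2r}+C\|\nabla p\|_{L^q}\,h^{1-m/q}\,r^{-j/q}.$$

*Proof.* Let $\delta$ be a large constant multiple of $\|\nabla p\|_{L^q}h^{1-m/q}r^{-j/q}$. Lemma 4 and subadditivity give $\mathcal H(E(\delta,h))\le c_0(r/4)^j$. So $E(\delta,h)$ is $r/4$-avoidable.

Let $|x-y|<r/2$. If $x$ is within $r$ of the data, then $\widetilde p(x)=\widehat p_h(X_i)$ for some $X_i$ within $2r$ of $y$. Otherwise $\widetilde p(x)=0=\widehat p_h(y)$. In both cases $|\widetilde p(x)-\widehat p_h(y)|\le\widehat c_{2r}$. Now apply (3) and Theorem 3. $\square$

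Take $r=h^\sigma$, which is equivalent to $r^{q+j}=h^{q-m}$. The last term of $w$ is then at most $CMr$. With $h=(\log n/n)^{1/(2\sigma+d)}$, equations (1) and (2) give a valid band of width $C(\log n/n)^{\gamma(0)}$. By uniform continuity, its $\widehat w$ also tends to zero in probability at every fixed $p\in\mathcal P_q$.

### 2.1 Narrower bands

In this subsection $q>m$, $r=h^\sigma$ and $N:=r/h$. The center of the band is $\mathrm{PH}_k(\widetilde p)$ with bandwidth and radius *both equal to $r$*, as in Shin's original estimator. The finer scale $h$ is used only to calculate $\widehat w$. No claim is made about the cost of this calculation.

Put $\delta=Ar$ and $E=E(\delta,h)$, where $A$ is a large constant. The constants $C$ used in choosing $A$ do not depend on it. For $\rho\ge h$, call a $\rho$-cell $Q$ *rough* if $\mathcal H(E\cap Q)>c_0\rho^j/2$. By Lemma 4,

$$\#\{\text{rough }\rho\text{-cells}\}\le CA^{-q}(r/\rho)^j.\tag{4}$$

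**Theorem 6.** *If $q>m$, then for large $n$ there is a valid band of width $Cn^{-\gamma(0)}$.*

*Proof.* Choose $h$ so that $nr^2h^d=1$. Then $r=n^{-\gamma(0)}$, and $N$ is a positive power of $n$.

*The band.* Call two $h$-cells adjacent if their distance is at most $2h$. Call a family of cells *sparse* if it contains at most one third of every finite connected set of at least $\sqrt N$ cells. For an $h$-cell $Q$, put

$$D(Q):=\sup_{x\in Q^{+4r}}|\widetilde p(x)-\check p_h(Q)|.$$

Only finitely many of these numbers are nonzero. Let $\widehat t$ be the least $t\ge0$ for which $\{Q:D(Q)>t\}$ is sparse. Set $\widehat w=\widehat t+A'r$, where the constant $A'$ is chosen after $A$.

*The noise is sparse.* Call a cell *noisy* if $|\check p_h-\bar p_h|>\delta$ on it. By Chebyshev's inequality this has probability at most $\varepsilon:=C/A^2$. Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983]. So $l$ given cells are all noisy with a given sign with probability at most $\varepsilon^l$.

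If more than a third of $s$ cells are noisy, at least $s/6$ of them have the same sign. This has probability at most $2^{s+1}\varepsilon^{s/6}$. Only $Ch^{-d}$ cells can be noisy, and each lies in at most $C^s$ connected sets of size $s$. Thus the noisy family fails to be sparse with probability at most

$$Ch^{-d}\sum_{s\ge\sqrt N}(C\varepsilon^{1/6})^s.$$

For large $A$ this tends to zero uniformly over $\mathcal P_q$. Assume from now on that the noisy family is sparse.

*Validity.* Call an $h$-cell *bad* if it is noisy, is rough, or has $D(Q)>\widehat t$. Let $F$ be the union of the finitely many bad cells. If a connected component of bad cells has at least $\sqrt N$ cells, at least a third of them are rough. By (4), every component therefore has at most $\max(\sqrt N,CA^{-q}N^j)$ cells.

For large $A$ and $n$, the closed $h$-neighborhood of each component has content at most $c_0r^j$. These neighborhoods are disjoint. So $F^{+h}$ is $r$-avoidable by Lemma 2(a,b). Also, $E\setminus F$ is $h$-avoidable by Lemma 2(a). Hence $E\cup F$ is $2r$-avoidable by Lemma 2(c).

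For $y\notin E\cup F$ and $|x-y|<4r$, equation (3) gives

$$|\widetilde p(x)-p(y)|\le\widehat t+\delta+C\delta\le\widehat w$$

once $A'$ is large. Theorem 3 applies.

*Width.* Let $p\in\mathcal P_\infty$. Since $nr^{d+2}=N^d$, equations (1) and (2) give $d_B\le\|\widetilde p-p\|_\infty\le Cr\le\widehat w$ with probability at least $1-1/n$. On this event, every cell that is not noisy has $D(Q)\le\delta+Cr$. Therefore $\widehat t\le\delta+Cr$. $\square$

When $d=2k+1$ we have $j>d/2$. An obstacle that cannot be avoided then occupies so many cells that a quadratic statistic detects it, even below the noise level of a single cell.

**Theorem 7.** *If $d=2k+1$, $q>k$ and $\theta=\min(1,2/k)$, then for large $n$ there is a valid band of width $Cn^{-\gamma(\theta)}\log^2n$.*

*Proof.* Here $m=k$ and $j=k+1$. Choose $h$ so that $nr^2h^dN^{\theta/2}=1$, which gives $r=n^{-\gamma(\theta)}$. Let $J=\lfloor\theta\log_2N\rfloor$ and $\rho=2^Jh\le r$.

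*The band.* For each $\rho$-cell $Q$ meeting $[0,1]^d$ and each $t\in\{h,2h,\dots,\rho/2\}$, put

$$T_{Q,t}:=\int_Q(\bar p_t-\bar p_{2t})^2.$$

This equals $\|\Pi p\|_2^2$ for an orthogonal projection $\Pi$ of rank at most $(\rho/h)^d$. On $n'$ observations, the U-statistic with kernel $\Pi(x,y)$ is unbiased for $T_{Q,t}$. Since $p\le M$, its variance is at most

$$C\big(T_{Q,t}/n'+(\rho/h)^d/n'^2\big).$$

With probability at least $3/4$, its error is therefore at most $T_{Q,t}/2+C(\rho/h)^{d/2}/n'$.

Split the sample into $C\log n$ equal groups. Let $\widehat T_{Q,t}$ be the positive part of the median of their U-statistics, and put $\eta=C(\rho/h)^{d/2}(\log n)/n$. There are polynomially many pairs $(Q,t)$. So Hoeffding's inequality gives, with probability at least $1-1/n$,

$$T_{Q,t}\le2(\widehat T_{Q,t}+\eta)\le3T_{Q,t}+4\eta\quad\text{for all }Q,t.\tag{5}$$

Define

$$\widehat t^{\,2}=AJ^2\rho^{-j}\max_Q\sum_t t^{-m}(\widehat T_{Q,t}+\eta),\qquad \widehat w=\sup_{|x-y|<4r}|\widetilde p(x)-\check p_\rho(y)|+\widehat t+A'r.$$

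Since $nr^2\rho^d\asymp N^{\theta(d-1/2)}$, equation (1) gives $\|\check p_\rho-\bar p_\rho\|_\infty\le r$ with probability at least $1-1/n$. Assume this and (5).

*Validity.* Let $E_1=\{|\bar p_h-\bar p_\rho|>\widehat t\}$. Each point of $E_1$ lies, for some $t$, in a $t$-cell on which $|\bar p_t-\bar p_{2t}|>\widehat t/J$. A $\rho$-cell $Q$ contains at most $CJ^2T_{Q,t}/(\widehat t^{\,2}t^d)$ such $t$-cells. Hence, for large $A$,

$$\mathcal H(E_1\cap Q)\le CJ^2\,\widehat t^{\,-2}\sum_t t^{-m}T_{Q,t}\le C\rho^j/A\le c_0\rho^j/2.$$

Let $F$ be the union of the rough $\rho$-cells. By Lemma 2(a), the set $(E\cup E_1)\setminus F$ is $\rho$-avoidable. By (4), $\mathcal H(F^{+\rho})\le c_0r^j$. So $E\cup E_1\cup F$ is $2r$-avoidable. Outside it, $|p-\check p_\rho|\le C\delta+\widehat t+r$. Theorem 3 applies for large $A'$.

*Width.* For $p\in\mathcal P_\infty$ we have $T_{Q,t}\le Ct^2\rho^d$, so

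$$\rho^{-j}t^{-m}T_{Q,t}\le C\rho^mt^{2-m}\le Cr^2.$$

The last step uses $t\le\rho\le r$ if $m\le2$. If $m>2$, it uses $t\ge h$ and $(\rho/h)^m\le N^2$. Since $d/2-j=-1/2$, we also have

$$\rho^{-j}t^{-m}\eta\le C(\rho/h)^{-1/2}\frac{\log n}{nh^d}\le Cr^2\log n.$$

Thus $\widehat t\le Cr\log^2n$. By (1) and (2), with probability at least $1-1/n$ both the bottleneck error and the first term of $\widehat w$ are at most $Cr$. $\square$

## 3 How narrow the band can be

We start from a Lipschitz density with a bar of length comparable to $r$. We destroy the bar with a $j$-dimensional membrane of thickness $h$, which either fills the cycle or cuts it. The membrane is random, and two independent copies rarely meet. This makes it hard to detect.

Work in units of $h$. Let $N=r/h$ be large, and let $J=\lfloor\log_2N\rfloor$. On $\mathbb R^j$, put $\psi(x)=\min\{1,(2-|x|_\infty)_+\}$. Let $\xi_{i,z}$ be independent and uniform on the unit ball of $\mathbb R^m$. Define $\phi:\mathbb R^j\to\mathbb R^m$ by

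$$\phi(x):=\sum_{i=0}^Ja_i\sum_{z\in\mathbb Z^j}\xi_{i,z}\,\psi(2^{-i}x-z),\qquad a_i:=\frac{16\cdot2^i}{(i+1)^2}.$$

Let $\phi_\circ$ be the same sum over $i\ge1$, and call its coefficients *coarse*. Both maps are $C$-Lipschitz, and $|\phi-\phi_\circ|\le C$. Both are bounded by $CN/\log^2N$, which is at most $N$ for large $N$. Put

$$\Lambda(N):=\begin{cases}1,&j<m,\\ \log^{2m+1}N,&j=m,\\ N\log^{2m}N,&j=m+1.\end{cases}$$

**Lemma 8.** *Fix $R>0$. Let $\phi_\circ'$ be an independent copy of $\phi_\circ$, and let*

$$I:=\#\{z\in\mathbb Z^j:|z|\le2N,\ |\phi_\circ(z)-\phi'_\circ(z)|\le R\}.$$

*There is $C=C(d,R)$ such that $\mathbb Ee^{\tau I}\le(1-C\tau\Lambda(N))^{-1}$ whenever $0\le C\tau\Lambda(N)<1$.*

*Proof.* We bound moments using local nondeterminism, as in Berman [1973]. Call $z$ a *hit* if it is counted by $I$. Fix lattice points $z_1,\dots,z_l$. Let $s$ be the minimum of $N$ and the distances $|z_l-z_{l'}|_\infty$ for $l'<l$.

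If $s\ge6$, take the largest $i$ with $3\cdot2^i\le s$, so that $1\le i\le J$. Some function $\psi(2^{-i}\cdot-z)$ equals $1$ at $z_l$ and vanishes at the earlier points. Condition on $\phi_\circ'$ and on all coefficients other than this $\xi_{i,z}$. The earlier hits are then determined, and $z_l$ is a hit with probability at most $(R/a_i)^m$. Therefore

$$\mathbb P(z_1,\dots,z_l\text{ are hits})\le C\,\frac{\log^{2m}(2+s)}{(1+s)^m}\;\mathbb P(z_1,\dots,z_{l-1}\text{ are hits}).$$

For $s<6$ this holds trivially. The sum of the fraction over $|z_l|\le2N$ is at most $Cl\Lambda(N)$. By induction, $\mathbb EI^l\le l!\,(C\Lambda(N))^l$. Summing the exponential series finishes the proof. $\square$

Let $p_0$ be the radial density about the center of the unit cube that is constant up to radius $1/4$ and decreases linearly to zero at radius $1/2$. Set $M_0(d):=4\max(\|p_0\|_\infty,\|\nabla p_0\|_\infty)$.

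**Theorem 9.** *Let $1\le q<\infty$ and $M\ge M_0(d)$. There are constants $c,N_0>0$ with the following property. If $r\le1/16$, $N=r/h\ge N_0$, and*

$$r^{q+j}\le h^{q-m},\qquad nr^2h^d\sqrt{\Lambda(N)}\le1,\tag{6}$$

*then $w_n^*\ge cr$.*

*Proof.* **Step 1: the densities.** Use coordinates $(x,y)\in\mathbb R^j\times\mathbb R^m$ in units of $h$, with origin at the center of the cube. Define

$$g(x,y)=\Big(1-\Big|\frac{|x|}N-1\Big|\Big)_+\min\Big\{1,\Big(2-\frac{|y|}N\Big)_+\Big\},$$

$$v(x,y)=\Big(1-\frac{|x|}N\Big)_+\big(1-|y-\phi(x)|\big)_+.$$

Let $\bar v$ be the conditional mean of $v$ given the coarse coefficients, and put $u=v-\bar v$.

At each $x$, some $\xi_{0,z}$ enters $\phi(x)$ with weight $16$. Hence $0\le\bar v\le16^{-m}\le1/16$. The integral of $v$ does not depend on $\phi$, so $\int u=0$. Moreover $|u|\le1$, $u$ is $C$-Lipschitz, and $u$ is supported in

$$\{|x|\le N,\ |y-\phi_\circ(x)|\le C\}.\tag{7}$$

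Let $\ell=\varepsilon r$, where $\varepsilon$ is a small constant. Take the sign $+$ below if $j=k+1$, and the sign $-$ otherwise. Define

$$p_1=\kappa p_0\pm\ell g,\qquad p_\xi=p_1\pm\ell u,$$

where $\kappa\in[1/2,2]$ makes $p_1$ integrate to one. Both perturbations are supported inside the plateau of $\kappa p_0$, whose height $\lambda$ is at least $1/2$.

In the original units, $\ell g$ is $C\varepsilon$-Lipschitz. By (6) and (7),

$$\|\nabla(\ell u)\|_{L^q}\le C\frac\ell h\,(r^jh^m)^{1/q}=C\varepsilon\,(r^{q+j}h^{m-q})^{1/q}\le C\varepsilon.$$

So for small $\varepsilon$ we have $p_1\in\mathcal P_\infty$, and $p_\xi\in\mathcal P_q$ for every $\xi$.

**Step 2: the membrane destroys a bar.** Let $0<t<1$. The sets $\{g\ge t\}$ and $\{g>t\}$ deformation retract to the same $(j-1)$-sphere $\{|x|=N,\ y=0\}$.

Put $G=g+v$. Since $|\phi|\le N$, the function $G(x,\cdot)$ is nonincreasing along rays from $\phi(x)$. Its upper level sets therefore retract to their intersections with the graph of $\phi$. On the graph,

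$$G(x,\phi(x))=\min\{1,(2-|x|/N)_+\}.$$

Hence $\{G\ge t\}$ and $\{G>t\}$ are contractible.

With the sign $+$, the upper level sets of $p_1$ and $\kappa p_0+\ell G$ at level $\lambda+\ell t$ are $\{g\ge t\}$ and $\{G\ge t\}$. In this case $k=j-1$.

With the sign $-$, the upper level sets at level $\lambda-\ell t$ are a closed ball with $\{g>t\}$, respectively $\{G>t\}$, removed from its interior. These sets are semialgebraic, and $k=d-j\ge1$. Alexander duality identifies their $H_k$ naturally with $H^{j-1}$ of the removed set.

Let $\nu$ be the dimension of $H_{j-1}$ of a point, and put $L=\lambda\pm\ell/2$. In both cases,

$$\beta_{p_1}(L+\ell/4,\,L-\ell/4)=\nu+1,\qquad \dim H_k\big(\{\kappa p_0\pm\ell G\ge L\}\big)=\nu.\tag{8}$$

The functions $p_\xi$ and $\kappa p_0\pm\ell G$ differ by at most $\ell/16$. So the last set in (8) lies between the upper level sets of $p_\xi$ at levels $L+\ell/16$ and $L-\ell/16$. Therefore

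$$\beta_{p_\xi}(L+\ell/16,\,L-\ell/16)\le\nu\quad\text{for every }\xi.\tag{9}$$

**Step 3: the membrane is undetectable.** Let $\chi^2$ be the chi-square divergence of the mixture $\mathbb E_\xi\mathbb P_{p_\xi}$ from $\mathbb P_{p_1}$, both being laws of the whole sample. Let $u'$ be an independent copy of $u$, and put $\mu=n\ell^2h^d/\lambda$. Since $\int u=0$ and $p_1\ge\lambda/2$ on the plateau,

$$1+\chi^2=\mathbb E\Big(1+\frac\mu n\int\omega uu'\Big)^n\le\mathbb E\exp\Big(\mu\int\omega uu'\Big).$$

Here the integrals are over the plateau in units of $h$, and $\omega=\lambda/p_1\le2$ is a deterministic weight.

Condition on the coarse coefficients of both copies. Write $\int\omega uu'=\sum_zY_z$, where $Y_z$ is the integral over $x\in z+[0,1)^j$. These variables have three properties.

- They satisfy $|Y_z|\le C$, by (7). They have conditional mean zero, because $u$ and $u'$ are conditionally independent and centered.
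- By (7) and the Lipschitz bound, $Y_z$ vanishes unless $z$ is counted by $I$ in Lemma 8, for a suitable $R=R(d)$.
- Those in one residue class of $\mathbb Z^j$ modulo $4$ are conditionally independent, since they depend on disjoint sets of level-zero coefficients.

Hölder's inequality over the $4^j$ classes and Hoeffding's lemma bound the conditional expectation by $\exp(C\mu^2I)$. By (6), $\mu^2\Lambda(N)\le4\varepsilon^4$. Lemma 8 now gives $\chi^2\le C\varepsilon^4$. Choose $\varepsilon$ so small that the total variation distance, which is at most $\sqrt{\chi^2}$, is less than $1-2\alpha$.

**Step 4: conclusion.** Suppose a valid band has width $w<\ell/16$. Consider the event

$$\big\{\widehat w\le w\ \text{ and }\ \beta_{\widehat V}(L+\ell/8,\,L-\ell/8)\ge\nu+1\big\}.$$

By (8) and the width condition, it has probability at least $1-\alpha$ under $p_1$. By (9) and validity, it has probability at most $\alpha$ under every $p_\xi$. This contradicts Step 3. Hence $w_n^*\ge\varepsilon r/16$. $\square$

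*Proof of Theorem 1.* The upper bounds are Theorems 6 and 7.

If $q\le m$, take $r=1/16$. For any fixed $n$, both conditions in (6) hold once $h$ is small enough. So $w_n^*\ge c$.

If $q>m$, take $r=h^\sigma$, which gives the first condition in (6). The second becomes

$$nh^{2\sigma+d}\sqrt{\Lambda(h^{\sigma-1})}\le1.$$

This allows $r=n^{-\gamma(0)}$ when $j<m$. It allows $r=n^{-\gamma(0)}(\log n)^{-C}$ when $j=m$, and $r=n^{-\gamma(1)}(\log n)^{-C}$ when $j=m+1$. $\square$

**Remark 10.** *For $q\le d$, validity cannot be made two-sided.* Add $\varepsilon f(\cdot/t)$ to the plateau of $p_0$, where $f$ is a fixed Lipschitz function with compact support and integral zero that creates a degree-$k$ bar. As $t\to0$, the barcode does not change and the perturbation has gradient norm $O(\varepsilon t^{d/q-1})$. Meanwhile the law of the sample tends to $\mathbb P_{p_0}$ in total variation. So a band with bottleneck coverage on all of $\mathcal P_q$ cannot shrink, even at $p_0$.

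### 3.1 Toy examples

The table evaluates Theorem 1 in the plane and in space. Every row has $q\le d$, so no shrinking bottleneck band exists in any of these cases.

| $d$ | $q$ | Features | Order of $w_n^*$ |
|---|---|---|---|
| 2 | 1 | clusters, loops | does not tend to zero |
| 2 | 2 | clusters, loops | $n^{-1/8}$, up to logarithms |
| 3 | 2 | clusters, voids | does not tend to zero |
| 3 | 2 | loops | $n^{-2/25}$, up to logarithms |
| 3 | 3 | clusters, voids | $n^{-1/14}$ |
| 3 | 3 | loops | $n^{-4/35}$, up to logarithms |

The two rows with $d=3$ and $q=2$ show the mechanism. A tube of thickness $h$ can join two clusters or puncture the wall of a void, and its Dirichlet energy stays bounded as $h\to0$. Filling a loop, or cutting through a solid ring, takes a sheet. The energy of a sheet grows like $1/h$, so the gradient bound forces it to be thick enough to show in the data.
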